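\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Thresholds for Detecting Character Dependencies\\ in Stochastic Models of Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Kannan and Tian asked how large the second eigenvalues of positive semi-definite transition matrices may be if a uniform rank-1 dependence between two characters is to be detectable at the leaves of a phylogeny. They placed the answer in $[0.797,0.832]$. We show that, for characters with at least five states, the answer is the zero $\lambda_c$ of an explicit planar variational problem, and that $0.8453<\lambda_c<0.8454$. In particular, the upper bound $0.832$ is incorrect. Below $\lambda_c$ their counting tester errs with probability $\exp(-n^{\Omega(1)})$ on every binary tree with $n$ leaves, for any number of states. Above $\lambda_c$, with at least five states, there is a small fixed perturbation against which no tester beats guessing in the worst case, even if it knows the tree. If the perturbation must preserve the transition matrices of the individual characters, the threshold is $\sqrt{\lambda_c}\approx0.9194$, for at least six states and testers that are not given the tree. For doubly stochastic matrices on at least three states, the two corresponding thresholds on the second singular value are $1/2$ and $1/\sqrt2$. We also characterize the threshold of the positive semi-definite directional-drift model, for at least five states.
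\end{abstract}

\section{Introduction}

A position in an alignment of biological sequences, called a \emph{character}, is usually modeled as a Markov chain running down the evolutionary tree. Different characters are usually assumed to evolve independently, although structural constraints can couple them. Tests for such coupling have a long history in comparative biology~\cite{Ma90,Pa94}. The difficulty is that each character is observed only once, at the leaves, and that the leaves are correlated through common ancestry.

Chakrabarty, Kannan and Tian~\cite{CKT} gave a worst-case formulation of the problem. The tree and the transition matrices are unknown, and the matrices may change from edge to edge. In the dependent case, one fixed vector $d$ is added to every row of every joint transition matrix. The signal added on one edge is then transformed by all the edges below it, so that old signal may come to cancel new signal. How much cancellation is possible depends on a bound $\lambda$ on the second eigenvalues.

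Their main result~\cite[Theorem 5.1]{CKT} says that counting state pairs at the leaves detects dependence with probability $1-1/\mathrm{poly}(n)$ in three situations: for positive semi-definite (PSD) matrices with a shared eigenbasis, for PSD matrices with $\lambda\le0.797$, and for doubly stochastic matrices with $\lambda$ up to $1/2$. They also report an obstruction in the PSD model at $0.832$, and they ask for the exact threshold between these two numbers. We know of no later progress on the question.

We answer it for five or more states, and the answer $\lambda_c=0.8453\ldots$ lies outside the proposed interval. The obstruction in~\cite[Lemma 5.7 and Appendix D]{CKT} rests on a miscalculation: at $\lambda=0.832$, the nine projections used there leave a deviation of about $2.2\,d$, not $0$. Our positive result therefore goes beyond what was thought possible. Our negative results concern the joint law of all the observed data, so they apply to arbitrary testers. They also show that $1/2$ is optimal in the doubly stochastic model on three or more states, where no matching lower bound was known.

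Several ingredients come from earlier work. The tester is that of~\cite{CKT}, as is the idea of replacing PSD matrices by scaled projections in a plane. They apply this idea to one product or one step at a time, whereas we apply it to the whole accumulated signal. Exponential concentration for Markov chains on trees is known under contraction in total variation~\cite{Ko07,Sh19}. Section~\ref{sec:fluct} is a routine spectral variant, which borrows a summation from~\cite{Sh19}. Our lower bounds use the convex geometry of phylogenetic mixtures, following \v Stefankovi\v c and Vigoda~\cite{SV06} (see also~\cite{CFK11}). One of them also uses the large fluctuations found by Kesten and Stigum~\cite{KS66}.

\section{Preliminaries and Statement of Results}

\noindent\textbf{Stochastic Model of Evolution.}
Let $T$ be a rooted tree with $n\ge2$ leaves in which every internal vertex has two children. The state set is $\cS=\Z/s\Z$. We write $u$ for the uniform distribution on $\cS$, $J=\one u^\top$, $\mu=u\otimes u$, and $H=\one^\perp\subset\R^s$. An unmarked norm is the Euclidean norm or its operator norm.

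Each edge $e$ carries doubly stochastic matrices $M_e$ and $N_e$, one for each of the characters $X$ and $Y$. For a known $\lambda\in(0,1)$ we assume
\[
\|M_e-J\|\le\lambda,\qquad \|N_e-J\|\le\lambda .
\]
This bounds the second singular values, which for PSD matrices are the second eigenvalues. The three models of~\cite{CKT} are as follows.
\begin{description}
\item[Shared eigenbasis.] The $M_e$ are symmetric PSD with a common eigenbasis, and so are the $N_e$.
\item[PSD.] All the matrices are symmetric PSD.
\item[Doubly stochastic.] Nothing more is assumed.
\end{description}
The root distribution is arbitrary. In~\cite{CKT} the matrices must also contract the $\ell_1$ norm on zero-sum vectors by a constant factor. Our positive results do not need this. Our hard instances satisfy it, because they use a finite list of strictly positive matrices that does not depend on $n$.

\medskip\noindent\textbf{The Dependence Model.}
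Put $Q_e=M_e\otimes N_e$. In the \emph{uniform rank-1} model the pair $(X,Y)$ moves along $e$ by the stochastic matrix
\[
P_e=Q_e+\one d^\top .
\]
An instance is \emph{independent} if $d=0$. It is \emph{dependent} if $\|d\|_1\ge\delta$, where $\delta>0$ is known.

The definition in~\cite{CKT} allows any zero-sum $d$, and we call this the \emph{unrestricted} case. It includes perturbations that merely bias one character. We therefore also treat the \emph{balanced} case $d\in H\otimes H$. This is exactly the case in which $X$ alone still evolves by $M_e$ and $Y$ alone by $N_e$. Set
\[
\kappa=\lambda\quad\text{(unrestricted)},\qquad\qquad \kappa=\lambda^2\quad\text{(balanced)}.
\]
In both cases the space of permitted vectors $d$ is invariant under $Q_e^\top$, and $Q_e^\top$ has norm at most $\kappa$ on it.

\medskip\noindent\textbf{The Critical Constant.}
For $0\le\kappa<1$, with the convention $\theta_0=0$, define
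\begin{equation}\label{eq:F}
F(\kappa)=\inf_{k\ge0}\ \min_{\theta_1,\dots,\theta_k}\ \Big(1+\sum_{j=1}^k\kappa^j\cos\theta_j\prod_{i=1}^j\cos(\theta_i-\theta_{i-1})\Big).
\end{equation}
Theorem~\ref{thm:const} shows that $F$ has a single zero $\lambda_c$, with $0.8453<\lambda_c<0.8454$.

\medskip\noindent\textbf{Informal Statement of Results for uniform rank-1 dependence.}
If $\lambda$ is below the value in the table, the counting tester works for every $s$, every tree and every fixed $\delta$. If $\lambda$ is above it, $s$ is as indicated and $\delta$ is a small enough constant, no tester works on complete binary trees.
\begin{center}
\begin{tabular}{l|l|l|l}
Model & Claimed in~\cite{CKT} & Unrestricted & Balanced\\\hline
PSD & between $0.797$ and $0.832$ & $\lambda_c$\quad($s\ge5$) & $\sqrt{\lambda_c}$\quad($s\ge6$, tree not given)\\
Doubly stochastic & between $1/2$ and $0.832$ & $1/2$\quad($s\ge3$) & $1/\sqrt2$\quad($s\ge3$)
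\end{tabular}
\end{center}
Except in the balanced PSD case, the lower bound holds even if the tester is given the tree.

\medskip\noindent\textbf{Informal Statement of Result for directional-drift dependence.}
In the PSD model with $s\ge5$, the threshold is the zero of a variant of~\eqref{eq:F}. For every value of the drift parameter $\beta$, it is strictly larger than the bound $\beta/(\frac12+\beta)$ of~\cite{CKT}.

\medskip
We make no claim at the thresholds themselves. We also do not determine the PSD thresholds for smaller $s$, or the balanced PSD threshold when the tree is given.

\section{The Tester, Analysis Roadmap, and Technical Challenges}

We use the tester of~\cite{CKT} without change.

\begin{center}
\fbox{\begin{minipage}{.88\textwidth}
\emph{Algorithm} \textbf{Counting tester} (parameter $\eps$)\\[2pt]
1. Form the vector $Z\in\R^{\cS\times\cS}$ that counts the leaves showing each pair of states.\\
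2. Answer ``dependent'' if $\osc(Z):=\max_iZ_i-\min_iZ_i\ge\eps n$, and ``independent'' otherwise.
\end{minipage}}
\end{center}

We first split $Z-n\mu$ into a signal and a small noise term (Lemma~\ref{lem:noise}). The signal at a leaf is obtained by iterating $r\mapsto d+Q_e^\top r$. Expanding the iteration and bounding each product separately loses too much, since no choice of matrices is worst for all the products at once. We instead follow the extreme value of the signal in every direction simultaneously. This reduces the problem to~\eqref{eq:F} with no loss (Lemma~\ref{lem:planar}). Two short certificates in rational arithmetic then locate $\lambda_c$.

The lower bounds face two obstacles. First, a PSD map of a plane need not extend to a PSD \emph{stochastic} matrix with the same eigenvalue bound. Lemma~\ref{lem:realize} builds the extensions we need from reflections of a regular polygon. Second, cancelling the signal in the one-leaf marginals does not hide it, since a tester can look at correlations. We show that a mixture of independent instances can reproduce the remaining correlations exactly (Lemma~\ref{lem:absorb}). In the balanced PSD case we drown them in large fluctuations instead.

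\section{Bounding the Fluctuations}\label{sec:fluct}

In this section $P_e=Q_e+D_e$ may be any stochastic matrix. For an edge $e=(p,v)$, let $d_v$ be the row of $D_e$ indexed by the state at $p$, written as a column. Define the \emph{signal} by
\begin{equation}\label{eq:signal}
r_{\rm root}=0,\qquad r_v=d_v+Q_e^\top r_p .
\end{equation}
In the uniform rank-1 model $d_v=d$, so the signal is deterministic. Put $\eta=\min\{1,\log_2(1/\lambda)\}$.

\begin{lemma}\label{lem:noise}
Let $W=Z-n\mu-\sum_{\ell}r_\ell$, where the sum is over the leaves. If $n^\eta\ge4/\eps$, then $\|W\|_\infty<\eps n/2$ except with probability at most
\begin{equation}\label{eq:error}
2s^2\exp\big(-(1-\lambda^2)\,\eps^2n^\eta/128\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_v$ be the indicator vector of the state at $v$, minus $\mu$. Reveal the vertices one at a time, parents before children. The vectors $\xi_v=x_v-Q_e^\top x_p-d_v$ are martingale differences. Each is a difference of two probability vectors, so it has zero sum and norm at most $\sqrt2$. Unrolling the recursion gives
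\[
W=B_{\rm root}\,x_{\rm root}+\sum_{v\ne\rm root}B_v\xi_v ,
\]
where $B_v$ is the sum, over leaves $\ell$ below or equal to $v$, of the transposed product of the $Q_e$ from $v$ to $\ell$. On zero-sum vectors $B_v$ has norm at most $\Lambda(v):=\sum_{\ell}\lambda^{\dist(v,\ell)}$, summed over the same leaves.

Kraft's inequality gives $\sum_\ell2^{-\dist({\rm root},\ell)}\le1$. It also gives $\sum_{\ell'}2^{-\dist(\ell,\ell')}\le2$ for each leaf $\ell$. Since $\lambda\le2^{-\eta}$ and $y\mapsto y^\eta$ is concave,
\[
\Lambda({\rm root})\le n^{1-\eta}\le\eps n/4,\qquad \sum_{\ell'}\lambda^{\dist(\ell,\ell')}\le2n^{1-\eta}.
\]
Summing over the common ancestors of each pair of leaves, as in~\cite[Proposition 11]{Sh19}, we get
\[
\sum_v\Lambda(v)^2\le\frac1{1-\lambda^2}\sum_{\ell,\ell'}\lambda^{\dist(\ell,\ell')}\le\frac{2n^{2-\eta}}{1-\lambda^2}.
\]
The root term has norm at most $\eps n/4$. By the Azuma--Hoeffding inequality, a given coordinate of the martingale reaches $\eps n/4$ in absolute value with probability at most $2\exp\big(-(\eps n/4)^2/(4\sum_v\Lambda(v)^2)\big)$. A union bound over the $s^2$ coordinates finishes the proof.
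\end{proof}

\section{Analysis of the Tester in the Uniform Rank-1 Model}

\begin{theorem}\label{thm:positive}
Let $s\ge2$. In each model, make the stated assumption and define $g>0$ as shown.
\begin{description}
\item[Shared eigenbasis.] No assumption, and $g=1$.
\item[PSD.] Assume $\kappa<\lambda_c$, and let $g=F(\kappa)$.
\item[Doubly stochastic.] Assume $\kappa<1/2$, and let $g=(1-2\kappa)/(1-\kappa)$.
\end{description}
Let $\eps=g\delta/(2s^2)$. On every independent or dependent instance with $n^\eta\ge4/\eps$, the counting tester errs with probability at most~\eqref{eq:error}.
\end{theorem}

The subsections below show, model by model, that
\begin{equation}\label{eq:dev}
\ip{r_\ell}{d}\ge g\|d\|^2\qquad\text{for every leaf }\ell .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Outside the exceptional event of Lemma~\ref{lem:noise} we have $\osc(W)<\eps n$. For an independent instance the signal vanishes, so the answer is correct. For a dependent instance let $\bar r=\frac1n\sum_\ell r_\ell$. By~\eqref{eq:dev}, $\|\bar r\|\ge g\|d\|\ge g\delta/s$. Since $\bar r$ has zero sum, $\osc(\bar r)\ge\|\bar r\|_\infty\ge\|\bar r\|/s\ge2\eps$. Hence $\osc(Z)\ge2\eps n-\osc(W)>\eps n$.
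\end{proof}

\subsection{Shared eigenbasis and doubly stochastic models}

Here the argument is that of~\cite{CKT}. By~\eqref{eq:signal}, $r_\ell$ is $d$ plus one term for each $1\le j<\dist({\rm root},\ell)$, namely a product of $j$ of the matrices $Q_e^\top$ applied to $d$. With a shared eigenbasis these products are PSD, which gives~\eqref{eq:dev} with $g=1$. In the doubly stochastic model the $j$th term has norm at most $\kappa^j\|d\|$, which gives $g=1-\kappa/(1-\kappa)$.

\subsection{Positive semi-definite model}

Let $a$ be a unit vector in a Euclidean space. Call a vector \emph{$\kappa$-reachable} if it is the last term $r_k$ of a sequence
\begin{equation}\label{eq:reach}
r_0=a,\qquad r_j=a+A_jr_{j-1},\qquad 0\preceq A_j\preceq\kappa I .
\end{equation}
Let $e_\theta=(\cos\theta,\sin\theta)$ and $\Pi_\theta=e_\theta e_\theta^\top$. Call the sequence \emph{planar} if the space is $\R^2$, $a=e_0$, and each $A_j$ has the form $\kappa\Pi_\theta$. If the angles of a planar sequence are $\theta_1,\dots,\theta_k$, listed from last to first, then $\ip{r_k}a$ is the expression in~\eqref{eq:F}.

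In the PSD model, $r_\ell/\|d\|$ is $\kappa$-reachable with $a=d/\|d\|$. So~\eqref{eq:dev}, and the positivity of $g$, follow from the next two statements.

\begin{lemma}\label{lem:planar}
In any dimension, every $\kappa$-reachable $r$ satisfies $\ip ra\ge F(\kappa)$.
\end{lemma}

\begin{theorem}\label{thm:const}
The function $F$ has a unique zero $\lambda_c$. It is positive on $[0,\lambda_c)$ and negative on $(\lambda_c,1)$. Moreover $0.8453<\lambda_c<0.8454$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
On $[0,\kappa_0]$ all the expressions in~\eqref{eq:F} are Lipschitz in $\kappa$ with constant $(1-\kappa_0)^{-2}$, so $F$ is continuous. A $\kappa$-reachable vector is $\kappa'$-reachable for every $\kappa'>\kappa$, so $F$ is nonincreasing by Lemma~\ref{lem:planar}. For $\kappa'>\kappa>0$, multiply the last matrix of a planar sequence by $\kappa'/\kappa$. The same lemma then gives
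\[
F(\kappa')-1\le\frac{\kappa'}\kappa\,\big(F(\kappa)-1\big).
\]
Thus $F$ is strictly negative to the right of any zero. Appendix~\ref{app:cert} proves $F(0.8453)>0>F(0.8454)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
For $\theta\in[0,\pi]$, let $h_k(\theta)$ be the maximum of $\ip{r_k}{e_\theta}$ over planar sequences with $k$ steps. We claim that in any dimension
\[
\ip{r_k}v\le h_k(\theta)\qquad\text{for every unit vector $v$ at angle $\theta$ to $a$.}
\]
Taking $v=-a$ then proves the lemma. The claim is clear for $k=0$.

For the induction step write $r=r_{k-1}$. Since $\|A_k-\frac\kappa2I\|\le\frac\kappa2$,
\begin{equation}\label{eq:disc}
\ip{A_kr}v\le\frac\kappa2\big(\ip rv+\|r\|\big).
\end{equation}
If the right side is zero, then $\ip{r_k}v\le\cos\theta$. A planar sequence attains $\cos\theta$ by ending with the projection onto $e_\theta^\perp$.

Otherwise let $w$ be the unit vector along $r/\|r\|+v$, and let $\phi$ be its angle to $a$. By the half-angle formula the right side of~\eqref{eq:disc} equals $\kappa\ip rw\ip wv$, and both inner products are positive. By induction $\ip rw\le h_{k-1}(\phi)$. By the triangle inequality for angles, $\ip wv\le\cos(\theta-\phi)$. Therefore
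\[
\ip{r_k}v\le\cos\theta+\kappa\,h_{k-1}(\phi)\cos(\theta-\phi).
\]
This value is attained in the plane: take a sequence attaining $h_{k-1}(\phi)$ and append $\kappa\Pi_\phi$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

The \emph{risk} of a tester is its largest error probability on an independent instance plus its largest error probability on a dependent instance. A tester that ignores the data has risk $1$. If we put priors on the two kinds of instance, then every tester has risk at least $1$ minus the total variation distance between the two resulting laws of the data.

\begin{theorem}\label{thm:known}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The model is PSD and unrestricted, $s\ge5$, and $\lambda>\lambda_c$.
\item[(ii)] The model is doubly stochastic and unrestricted, $s\ge3$, and $\lambda>1/2$.
\item[(iii)] The model is doubly stochastic and balanced, $s\ge3$, and $\lambda>1/\sqrt2$.
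\end{enumerate}
Then there are a permitted $d\ne0$ and an integer $k$ with the following property. On every complete binary tree of depth greater than $k$, some mixture of instances with perturbation $d$ has exactly the same leaf law as some mixture of independent instances. Hence for $\delta\le\|d\|_1$ every tester has risk at least $1$, even if it knows the tree and $d$.
\end{theorem}

A tester that is not given the tree receives the state pairs of the leaves in an arbitrary order.

\begin{theorem}\label{thm:unknown}
In the balanced PSD model, let $s\ge6$ and $\lambda>\sqrt{\lambda_c}$. There is a balanced $d\ne0$ such that, for $\delta\le\|d\|_1$, the least risk of a tester that is not given the tree tends to $1$ as $n\to\infty$ through powers of $2$. This holds already for complete binary trees and the single perturbation $d$.
\end{theorem}

We prove Theorem~\ref{thm:known} here and Theorem~\ref{thm:unknown} in Appendix~\ref{app:unknown}. Lowering $\lambda$ only shrinks the class of instances, so in both proofs we may take $\lambda$ as close to the threshold as we wish.

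\subsection{Blocks and designs}

An edge is \emph{cut} if $M_e=N_e=J$. The state below a cut edge has law $\mu+d$, whatever the state above it. A \emph{block} of depth $k$ is a complete binary tree of depth $k$ hanging from a cut edge, its \emph{stem}. A \emph{design} is a finitely supported random assignment of strictly positive matrices, allowed by the model, to the other edges of a block. Every small enough $d$ can be added to a given design.

The \emph{leaf law} of a design is averaged over the assignment. We say that a design has \emph{deviation} $r$ if each leaf has marginal $\mu+r$ under this law. To \emph{tile} a deeper complete binary tree, we cut all the edges above the last $k$ levels and draw the design independently in each block. The leaf law of the tree is then a product of copies of the leaf law of the design.

Write $K_\tau=\tau I+(1-\tau)J$ for the Jukes--Cantor matrices, and $U_z$ for the permutation matrix of $x\mapsto z-x$. For $s\ge3$, identify $\R^2$ with a plane in $H$ by
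\[
e_\theta(x)=\sqrt{2/s}\,\cos(2\pi x/s-\theta).
\]

\begin{lemma}\label{lem:realize}
Let $s\ge3$ and $\lambda<2/(1+\sec(\pi/s))$. For every $\theta$ there is a strictly positive, stochastic, symmetric PSD matrix $M(\theta)$, with $\|M(\theta)-J\|\le\lambda$, that acts on the plane as $\lambda\Pi_\theta$.
\end{lemma}

The bound on $\lambda$ exceeds $0.89>\lambda_c$ for $s\ge5$, and it exceeds $0.928>\sqrt{\lambda_c}$ for $s\ge6$.

\begin{proof}
Let $\omega=\exp(2\pi i/s)$. The ray at angle $2\theta$ meets a side of the regular $s$-gon. So there are $z$ and $p\in[0,1]$ with
\[
p\omega^z+(1-p)\omega^{z+1}=c\exp(2i\theta),\qquad\cos(\pi/s)\le c\le1 .
\]
Put $U=pU_z+(1-p)U_{z+1}$, a symmetric stochastic matrix. We have $U_ze_\phi=e_{2\pi z/s-\phi}$. Hence $U/c$ acts on the plane as the reflection $2\Pi_\theta-I$.

The matrix $U$ sends the function $x\mapsto\omega^{jx}$ to a multiple of $x\mapsto\omega^{-jx}$. The multiplier has modulus $|p+(1-p)\omega^j|$, which is at most $|p+(1-p)\omega|=c$ for $j\not\equiv0$. So $\|U-J\|\le c$. Define
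\[
M(\theta)=J+\frac\lambda2\Big(I-J+\frac{U-J}c\Big).
\]
This matrix is symmetric, fixes $\one$, has spectrum in $[0,\lambda]$ on $H$, and equals $\lambda\Pi_\theta$ on the plane. Its entries are at least $\frac1s\big(1-\frac\lambda2(1+\frac1c)\big)>0$.
\end{proof}

\noindent\textbf{The rotating design.}
Let $\kappa>\lambda_c$, with $\lambda$ as in Lemma~\ref{lem:realize}. By Theorem~\ref{thm:const} some planar sequence has $\ip{r_k}{e_0}=-\gamma<0$. Let $\phi_1,\dots,\phi_k$ be its angles, from first to last. Draw one fair sign for the whole block, and use $M_e=M(\pm\phi_j)$ on level $j$. For a small $t>0$ take
\[
N_e=J,\quad d=t\,e_0\otimes u\quad\text{(unrestricted)},\qquad\qquad N_e=K_\lambda,\quad d=t\,e_0\otimes e_0\quad\text{(balanced)}.
\]
The two signs produce the planar sequence and its mirror image in the line of $e_0$. So this design has deviation $-\gamma d$.

\subsection{Matching the whole leaf law}

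Fix a block of depth at least $1$. Let $\nu^*$ be the leaf law of a single unperturbed character with $K_{\lambda/2}$ on every edge below the stem. The following lemma is proved in Appendix~\ref{app:absorb}.

\begin{lemma}\label{lem:absorb}
Let $s\ge3$.
\begin{enumerate}
\item[(a)] Every law of $(X_\ell)_\ell$ that is close enough to $\nu^*$ and has uniform one-leaf marginals is the leaf law of an unperturbed one-character PSD design.
\item[(b)] Consider laws of $(X_\ell,Y_\ell)_\ell$ in which each $X_\ell$ is uniform given all the $Y$'s, and each $Y_\ell$ is uniform given all the $X$'s. Every such law close enough to $\nu^*\otimes\nu^*$ is the leaf law of a PSD design with $d=0$.
\end{enumerate}
\end{lemma}

Note that the uniformity conditions in both parts are linear in the law.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
In each case $d$ is $t$ times a fixed vector. We give designs $\cD_-$ and $\cD_+$ on one block, with deviations $-\gamma d$ and $\gamma'd$, where $\gamma,\gamma'>0$ do not depend on $t$. Let $\cD$ use $\cD_+$ with probability $q=\gamma/(\gamma+\gamma')$ and $\cD_-$ otherwise. Then $\cD$ has deviation $0$ for every small $t$. By tiling, it suffices to show that for some $t>0$ its leaf law is also the leaf law of a design with $d=0$.

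\emph{Cases (i) and (ii).} Take $N_e=J$ throughout, and let $\cD_+$ use $M_e=K_{\lambda/2}$. In case (i), $\cD_-$ is the rotating design and $a=e_0$. In case (ii), let $a(x)=\sin(2\pi x/s)$, and let $\cD_-$ use $K_\lambda$ on the first $k-1$ levels and $\lambda U_0+(1-\lambda)J$ on the last. In both cases $d=t\,a\otimes u$. Since $U_0a=-a$ in case (ii), the deviation of $\cD_-$ there is
\begin{equation}\label{eq:flip}
(1-\kappa-\kappa^2-\dots-\kappa^k)\,d .
\end{equation}
As $\kappa>1/2$, we can fix $k$ so that the coefficient is negative.

Now $P_e=(M_e+t\one a^\top)\otimes J$. The $Y_\ell$ are therefore i.i.d.\ uniform and independent of $X$, for every $t$. So we only have to match the law $\nu_t$ of $(X_\ell)_\ell$ under $\cD$. At $t=0$ we have $\nu_0=(1-q)\nu'+q\nu^*$, where $\nu'$ is the unperturbed law of $\cD_-$. Hence
\begin{equation}\label{eq:split}
\nu_t=(1-q)\,\nu'+q\Big(\nu^*+\frac{\nu_t-\nu_0}q\Big).
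\end{equation}
The expression in the large parentheses has uniform one-leaf marginals, and it tends to the strictly positive law $\nu^*$ as $t\to0$. By Lemma~\ref{lem:absorb}(a), for small $t$ it is the law of an unperturbed design. By~\eqref{eq:split}, so is $\nu_t$.

\emph{Case (iii).} Let $d(x,y)=t\sin(2\pi(x-y)/s)$, which is balanced. Start from the matrices $M_e$ of case (ii), now with $N_e=M_e$. Then $\cD_+$ has a positive multiple of $d$ as its deviation. The deviation of $\cD_-$ is again~\eqref{eq:flip}, with $\kappa=\lambda^2>1/2$, and we choose $k$ accordingly.

Modify both designs by multiplying the two matrices of each leaf edge, on the right, by one common cyclic shift. The shifts are uniform and independent across leaves. The vector $d$ is invariant under simultaneous shifts. So the modification simply adds an independent uniform element of $\cS$ to both $X_\ell$ and $Y_\ell$, and the deviations do not change.

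Let $\nu_t$ now be the joint leaf law under $\cD$. Each pair $(X_\ell,Y_\ell)$ is uniform on $\cS\times\cS$. Because of the shifts, the other $Y_{\ell'}$ are independent of this pair. Thus $X_\ell$ is uniform given all the $Y$'s, and the same holds with the roles exchanged. The law $\nu_0$ contains $\nu^*\otimes\nu^*$ as a component of weight $qs^{-2^k}$, coming from $\cD_+$ with all shifts trivial. Apply~\eqref{eq:split} with this component and this weight, and use Lemma~\ref{lem:absorb}(b).
\end{proof}

\section{Directional-drift Dependence Model}

In this model of~\cite{CKT}, $P_e=Q_e+D_e$, and there are a unit vector $d^*$ and a constant $\beta\in(0,1]$. In a dependent instance, every row of every $D_e$ has norm at most $\delta/\beta$ and has inner product at least $\delta$ with $d^*$. We do not require the rows to be balanced.

Let $\mathcal C=\{x:\|x\|\le1,\ \ip xa\ge\beta\}$, and replace~\eqref{eq:reach} by
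\[
r_0=x_0,\qquad r_j=x_j+A_jr_{j-1},\qquad x_j\in\mathcal C .
\]
Let $F_\beta(\kappa)$ be the infimum of $\ip{r_k}a$ over planar sequences of this kind. Thus $F_1=F$.

\begin{theorem}\label{thm:drift}
The function $F_\beta$ has a unique zero $\lambda_c(\beta)$, and $\beta/(\frac12+\beta)<\lambda_c(\beta)\le\lambda_c$. In the PSD model with directional drift, the following hold.
\begin{enumerate}
\item If $\lambda<\lambda_c(\beta)$, the counting tester with $\eps=\delta F_\beta(\lambda)/(2\beta s)$ errs with probability at most~\eqref{eq:error}, provided $n^\eta\ge4/\eps$.
\item If $\lambda>\lambda_c(\beta)$, $s\ge5$ and $\delta$ is a small enough constant, every tester has risk at least $1$ on all deep enough complete binary trees, even if it knows the tree.
\end{enumerate}
\end{theorem}

\begin{proof}
If a unit vector $v$ makes angle $\theta$ with $a$, then $\ip xv\le\psi(\theta):=\cos(\max\{0,\theta-\arccos\beta\})$ for all $x\in\mathcal C$, and equality is attained in the plane. The proof of Lemma~\ref{lem:planar} therefore applies, with the summand $\cos\theta$ replaced by $\psi(\theta)$. It gives $\ip{r_k}a\ge F_\beta(\kappa)$ in every dimension.

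As before, $F_\beta$ is continuous and nonincreasing. Also $F_\beta(0)=\beta$ and $F_\beta\le F$. Multiplying the last matrix by $c>1$ gives $F_\beta(c\kappa)\le cF_\beta(\kappa)-(c-1)\beta$. So there is a unique zero, and it is at most $\lambda_c$.

Next let $\kappa=2\beta/(1+2\beta)$. Reachable vectors have norm at most $1/(1-\kappa)=1+2\beta$, so $\|A_jr_{j-1}\|\le2\beta$. A reachable $r$ at angle $\theta$ to $a$ therefore has $\|r\|\le\psi(\theta)+2\beta$. If $\ip ra\ge0$, then
\[
\|r\|-\ip ra\le b:=\max_{0\le\theta\le\pi/2}(1-\cos\theta)\big(\psi(\theta)+2\beta\big)<1+2\beta ,
\]
where the last inequality holds because $\psi(\pi/2)<1$. By~\eqref{eq:disc} with $v=-a$, the next vector of the sequence has inner product at least $\beta-\kappa b/2>0$ with $a$. By induction $F_\beta(\kappa)>0$, which is the strict lower bound on $\lambda_c(\beta)$.

For part 1, take $a=d^*$ and $A_j=Q_e-J\otimes J$. For every outcome of the process, the signal~\eqref{eq:signal} satisfies $\ip{r_\ell}{d^*}\ge(\delta/\beta)F_\beta(\lambda)$ at each leaf. Hence $\osc(\bar r)\ge2\eps$, and we conclude as in Theorem~\ref{thm:positive}.

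For part 2 we may assume $\lambda<0.89$. Choose a planar sequence with $\ip{r_k}{e_0}<0$. In the rotating design use the perturbation $t\,x_j\otimes u$ on level $j$, and $t\,x_0\otimes u$ on the stem. Mirror the $x_j$ together with the angles. On all other edges, including those of $\cD_+$, use $t\,e_0\otimes u$. These are dependent instances with $d^*=e_0\otimes u/\|u\|$ and $\delta=\beta t\|u\|$. The deviations of $\cD_-$ and $\cD_+$ are again fixed negative and positive multiples of $t\,e_0\otimes u$. So the argument at~\eqref{eq:split} applies for every small $t$.
\end{proof}

\appendix

\section{Locating $\lambda_c$}\label{app:cert}

All the decimals in the two tables below are exact rational numbers. Each entry is checked by one substitution.

\medskip\noindent\textbf{The bound $F(0.8453)>0$.}
We enclose the reachable vectors in a chain of balls, using a Lagrange multiplier estimate in the style of the S-procedure.

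\begin{claim}\label{clm:ball}
Let $c>0$, $\|r-ca\|^2\le\rho$, $0\preceq A\preceq\kappa I$ and $r'=a+Ar$. Then
\[
\ip{r'}a\ge1-\frac{\kappa\rho}{4c}.
\]
Moreover, for every $c'$ with $b:=c'-1>\kappa c/2$,
\[
\|r'-c'a\|^2\le\Phi(c,\rho,c'):=b^2\Big(1+\frac{\kappa\rho}{c\,(2b-\kappa c)}\Big).
\]
\end{claim}

\begin{proof}
Let $y=Ar$. Since $A^2\preceq\kappa A$,
\[
\|y\|^2\le\kappa\ip yr\le\kappa c\ip ya+\kappa\sqrt\rho\,\|y\|.
\]
Thus $\kappa c\ip ya\ge\|y\|^2-\kappa\sqrt\rho\,\|y\|\ge-\kappa^2\rho/4$, which is the first bound. Now write $2b/(\kappa c)=1+x$ with $x>0$, and multiply the displayed inequality by $1+x$. This gives
\[
\|y-ba\|^2\le b^2+\frac{2b\sqrt\rho}c\|y\|-x\|y\|^2\le b^2+\frac{b^2\rho}{c^2x}=\Phi(c,\rho,c').\qedhere
\]
\end{proof}

Let $\kappa=0.8453$, and consider the balls $\|r-c_ja\|^2\le\rho_j$ with the following parameters.
\[
\begin{array}{c|ccccccc}
j&0&1&2&3&4&5&6\\\hline
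c_j&2.543&2.556&2.572&2.602&2.668&2.829&3.380\\
\rho_j&15.3753&15.2785&15.1682&14.9889&14.7025&14.4541&15.9926
\end{array}
\]
We have $\Phi(c_0,\rho_0,c_0)\le\rho_0$, and $\Phi(c_{j-1},\rho_{j-1},c_j)\le\rho_j$ for $1\le j\le6$. In each instance $b>\kappa c/2$.

Ball $0$ contains $a$ and is invariant, so it contains every reachable vector. Every reachable vector is one step from a reachable vector (for $a$ itself, take $A=0$). So the reachable vectors lie in balls $1,\dots,6$ in turn. One more step gives
\[
F(0.8453)\ge1-\frac{0.8453\cdot15.9926}{4\cdot3.38}=1-\frac{13.51854478}{13.52}>10^{-4}.
\]

\medskip\noindent\textbf{The bound $F(0.8454)<0$.}
Let $\kappa=0.8454$ and $w_0=(1,0)$. Since $\kappa/(1-\kappa)>5.4683$, enough steps with $\kappa\Pi_0$ lead to a vector $w_0+y_0w_0$ with $y_0\ge5.4683$. Now project in turn onto the lines spanned by $w_1,\dots,w_{11}$ below. After the $j$th of these steps the vector is $w_0+y_jw_j$, where
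\[
y_j=\kappa\,\frac{\ip{w_j}{w_0}+y_{j-1}\ip{w_j}{w_{j-1}}}{\|w_j\|^2}.
\]
Consecutive $w_j$ have positive inner products, so lower bounds on the $y_j$ propagate.
\[
\begin{array}{c|cccccc}
j&1&2&3&4&5&6\\\hline
w_j&(22,1)&(11,1)&(7,1)&(5,1)&(10,3)&(7,3)\\
y_j\ge&0.248046&0.493901&0.769724&1.06358&0.514761&0.694774
\end{array}
\]
\[
\begin{array}{c|ccccc}
j&7&8&9&10&11\\\hline
w_j&(8,5)&(1,1)&(1,2)&(0,1)&(-3,4)\\
y_j\ge&0.54456&3.41511&1.90136&3.21481&0.3334
\end{array}
\]
Hence $F(0.8454)\le1-3y_{11}\le-0.0002$.

\section{Proof of Lemma~\ref{lem:absorb}}\label{app:absorb}

Let $\Omega$ be the set of strictly positive symmetric stochastic matrices whose spectrum on $H$ lies in $(0,\lambda)$. It is convex and open in the affine space of symmetric matrices with unit row sums, and it contains $K_{\lambda/2}$. The leaf law is an affine function of each edge matrix separately. Let $L$ be the leaf set, and let $V$ be the linear span of the one-character leaf laws with all matrices in $\Omega$.

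Decompose $\R^{\cS^L}=\bigoplus_{B\subseteq L}H_B$, where $H_B=H^{\otimes B}\otimes u^{\otimes(L\setminus B)}$. We claim that
\begin{equation}\label{eq:span}
V=\bigoplus_{|B|\ne1}H_B .
\end{equation}
The right side consists of the signed measures whose one-leaf marginals are multiples of $u$, so it contains $V$.

For the converse, a linear functional that vanishes on $V$ gives a polynomial identity in the edge matrices. The identity extends from $\Omega$ to all symmetric matrices with unit row sums. So $V$ contains the formal leaf law with $I$ on the internal edges and $J+y_\ell f_\ell f_\ell^\top$ on the leaf edges, for any $f_\ell\in H$ and $y_\ell\in\R$. This law is
\[
\frac1s\sum_{z\in\cS}\ \bigotimes_{\ell\in L}\big(u+y_\ell f_\ell(z)f_\ell\big).
\]
Its coefficient of $\prod_{\ell\in B}y_\ell$ also lies in $V$, and equals
\[
\Big(\frac1s\sum_z\prod_{\ell\in B}f_\ell(z)\Big)\ \bigotimes_{\ell\in B}f_\ell\otimes u^{\otimes(L\setminus B)}.
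\]
For $|B|\ne1$ the scalar factor is a nonzero polynomial in the $f_\ell$. Indeed, since $s\ge3$, it is positive when every $f_\ell$ is $(s-1,-1,\dots,-1)$. Thus $V$ contains a dense set of the pure tensors of $H_B$, and hence all of $H_B$. This proves~\eqref{eq:span}.

The leaf laws of two independent characters with matrices in $\Omega$ span
\[
V\otimes V=(V\otimes\R^{\cS^L})\cap(\R^{\cS^L}\otimes V).
\]
A law lies in this space exactly when it satisfies the conditions in (b). So in both parts, the laws under consideration lie in the affine hull of the unperturbed laws with matrices in $\Omega$.

It remains to show that $\nu^*$, or $\nu^*\otimes\nu^*$, is in the relative interior of the convex hull of those laws. We argue as in~\cite[Lemma 9]{SV06}. If it were not, some linear functional that is not constant on the hull would be minimized at it. As a function of any one edge matrix, the functional is affine on the open set $\Omega$ and attains its minimum, so it is constant. Changing one matrix at a time, we find that every assignment from $\Omega$ is a minimizer. This is a contradiction.\qed

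\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Present the leaves in uniformly random order. Then $Z$ is a sufficient statistic, so it is enough to make its two laws close. We may assume $\lambda<0.928$. Let $d=t\,e_0\otimes e_0$, and let the balanced rotating design have depth $k$ and deviation $-\gamma d$. We use it to match the means of $Z$. A second construction makes the covariances nearly equal in relative terms.

\medskip\noindent\textbf{Amplifiers.}
Take an orthonormal basis $f_0=\one/\sqrt s$, $f_1=e_0$, $f_2,\dots,f_{s-1}$ of $\R^s$. The vectors $w=f_i\otimes f_j$ with $(i,j)\ne(0,0)$ form an orthonormal basis of the zero-sum space. Let $\tau=1/(2s)$. For a unit vector $f\in H$, the matrix $G(f)=J+\tau ff^\top$ is strictly positive and is allowed in the PSD model.

Fix $w=f_i\otimes f_j$, and choose a basis vector $f_*$ other than $f_0,f_1,f_i,f_j$. For a sign $\sigma$, the \emph{gadget} of an index $i\ge1$ is the sequence
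\[
G(f_*),\qquad G\big((f_*+\sigma f_i)/\sqrt2\big),\qquad G(f_i).
\]
Its product is $J+\frac12\sigma\tau^3f_*f_i^\top$. The gadget of the index $0$ is $J,J,J$.

The \emph{amplifier} of type $w$ is a design of depth $h+3$. Its first $h$ levels use $K_\lambda$ for both characters. Below each vertex $v$ of level $h$, the last three levels use the gadget of $i$ for $X$ and the gadget of $j$ for $Y$, with a common sign $\sigma_v$. The signs are fair and independent if $i,j\ge1$, and they all equal $+1$ otherwise.

Only finitely many matrices have been named, and they do not depend on $h$. Fix $t>0$ so small that all the corresponding $P_e$ are strictly positive. We write $b=0$ for the unperturbed process and $b=1$ for the process with perturbation $d$.

\begin{claim}\label{clm:amp}
For $b\in\{0,1\}$, the count vector of an amplifier of type $w$ has covariance $V_{b,w}\,ww^\top+E$, where $\|E\|\le8\cdot2^{h+3}$ and $V_{b,w}/2^h\to\infty$ as $h\to\infty$. For $b=1$ its deviation is a multiple of $d$, with coefficient in $[1,2]$.
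\end{claim}

\begin{proof}
Obtain $\varphi$ from $w$ by replacing each nonconstant factor with $f_*$. Averaged over the sign, the product of the last three $Q_e$ is $J\otimes J+c\,\varphi w^\top$, where $c>0$ is $\tau^3/2$ or its square. The product of the three $P_e$ differs from that of the $Q_e$ by a matrix with equal rows.

Condition on the states at level $h$. The counts below the different vertices $v$ are then independent and have norm at most $8$. The count below $v$ has mean equal to a constant vector plus $8c\,\varphi(X_v,Y_v)\,w$. The law of total covariance gives the stated form, with
\[
V_{b,w}=64c^2\,\Var\Big(\sum_v\varphi(X_v,Y_v)\Big).
\]
Since $\varphi\perp d$, on the first $h$ levels $\varphi$ is a right eigenvector of $P_e$, with eigenvalue $\lambda$ or $\lambda^2$. The state at the top of the block has a fixed law of full support. Conditioning on that state shows that $V_{b,w}$ is at least a positive constant times $(2\lambda^2)^{2h}$. As $2\lambda^4>2\lambda_c^2>1$, we get $V_{b,w}/2^h\to\infty$.

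For $b=1$ the deviation at level $h$ is a multiple of $d$, and the first gadget level annihilates $d$. If $(i,j)\ne(1,1)$, so do the other two levels, and the leaves have deviation $d$. If $i=j=1$, they have deviation $(1+\tau^2+\tau^4/4)\,d$.
\end{proof}

\noindent\textbf{Matching two moments.}
Let $\Gamma$ be large. By Claim~\ref{clm:amp} we can choose $h\ge k$ with
\[
\frac{s^2\,\Gamma\,2^{h+3}}{V_{b,w}}\le\frac\gamma{\gamma+2}\qquad\text{for all $b$ and $w$.}
\]
Take a block with $m$ leaves, where $m$ is a power of $2$ that exceeds $2^{h+3}$ and every $V_{b,w}$. Under hypothesis $b$, place $\lfloor\Gamma m/V_{b,w}\rfloor$ amplifiers of each type $w$ at the bottom of the block. They cover a fraction $\alpha\le\gamma/(\gamma+2)$ of the leaves. Cover the other leaves with blocks of depth $k$, called \emph{fillers}, and cut all the remaining edges. All these designs are drawn independently.

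For $b=0$, cut every edge of every filler. The mean count vector is $m\mu$. For $b=1$, let each filler be the rotating design with probability $q$, and entirely cut otherwise. Its deviation is $(1-q-q\gamma)\,d$, and the coefficient can be given any value in $[-\gamma,1]$. The amplifiers contribute between $0$ and $2\alpha$ times $d$ to the average deviation, and $2\alpha\le\gamma(1-\alpha)$. So some $q$ makes the mean count vector exactly $m\mu$.

Let $\Sigma_b$ be the covariance of the count vector of the whole block, on the zero-sum space. Each filler contributes a matrix of norm at most $4^k$. The vectors $w$ are orthonormal, so rounding the numbers of amplifiers costs at most $\max_wV_{b,w}\le m$ in norm. Hence
\[
\|\Sigma_b/m-\Gamma I\|\le2^k+8+1 .
\]
The right side does not depend on $\Gamma$. So both matrices $\Sigma_b/(\Gamma m)$ tend to $I$ as $\Gamma\to\infty$. Given $\zeta>0$, fix $\Gamma$, and with it the two designs, so that the centered Gaussians with covariances $\Sigma_0$ and $\Sigma_1$ are within $\zeta$ in total variation.

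\medskip\noindent\textbf{Conclusion.}
We use the lattice local limit theorem~\cite[\S22]{BR76}. Let $S_N$ be a sum of $N$ i.i.d.\ bounded vectors in $\Z^D$ with mean $\bar z$, and suppose that the differences of their possible values generate $\Z^D$. Let $p$ be the centered Gaussian density with the covariance of one summand. The theorem says that
\[
\sup_{z\in\Z^D}\Big|N^{D/2}\,\mathbf P[S_N=z]-p\big((z-N\bar z)/\sqrt N\big)\Big|\to0 .
\]
Tile the tree with $N=n/m$ blocks, and drop one coordinate of the counts, so that $D=s^2-1$. The lattice condition holds because every leaf pattern has positive probability. The two hypotheses have the same $\bar z$. Let $p_0$ and $p_1$ be their Gaussian densities. Sum over $\|z-N\bar z\|\le C\sqrt N$, let $N\to\infty$, and then let $C\to\infty$. This gives
\[
\liminf_{N\to\infty}\ \sum_z\min_{b}\mathbf P_b[S_N=z]\ \ge\int\min(p_0,p_1)\ \ge1-\zeta .
\]
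The sum on the left is a lower bound on the risk of every tester. Since $d$ was fixed before $\zeta$, and $\zeta$ is arbitrary, the least risk tends to $1$.\qed

\begin{thebibliography}{9}

\bibitem{BR76} {\sc R. N. Bhattacharya and R. Ranga Rao.}
\newblock {\em Normal Approximation and Asymptotic Expansions.}
\newblock Wiley, 1976.

\bibitem{CFK11} {\sc M. Casanellas, J. Fern\'andez-S\'anchez, and A. Kedzierska.}
\newblock The space of phylogenetic mixtures for equivariant models.
\newblock arXiv:1110.0920.

\bibitem{CKT} {\sc D. Chakrabarty, S. Kannan, and K. Tian.}
\newblock Detecting character dependencies in stochastic models of evolution.
\newblock arXiv:1112.5508. Statement numbers and constants refer to this version.

\bibitem{KS66} {\sc H. Kesten and B. P. Stigum.}
\newblock Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
\newblock {\em Ann. Math. Statist.} {\bf 37}:1463--1481 (1966).

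\bibitem{Ko07} {\sc L. Kontorovich.}
\newblock Obtaining measure concentration from Markov contraction.
\newblock arXiv:0711.0987.

\bibitem{Ma90} {\sc W. Maddison.}
\newblock A method for testing the correlated evolution of two binary characters: are gains or losses concentrated on certain branches of a phylogenetic tree?
\newblock {\em Evolution} {\bf 44}:539--557 (1990).

\bibitem{Pa94} {\sc M. Pagel.}
\newblock Detecting correlated evolution on phylogenies: a general method for the comparative analysis of discrete characters.
\newblock {\em Proc. R. Soc. Lond. B} {\bf 255}:37--45 (1994).

\bibitem{Sh19} {\sc C. Shriver.}
\newblock Concentration of broadcast models on trees.
\newblock arXiv:1908.08121.

\bibitem{SV06} {\sc D. \v Stefankovi\v c and E. Vigoda.}
\newblock Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions.
\newblock arXiv:q-bio/0609038.

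\end{thebibliography}
\end{document}
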